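# Online EM for Mixing Densities: Exact Rates for Predictive Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive recursion estimates the mixing density of a nonparametric mixture by taking one damped EM step per observation. It is known to be consistent, but its rate of convergence, and with it the right choice of weights, has remained open. We settle both questions for ordinary smooth deconvolution of positive Sobolev densities on the torus. We prove matching upper and lower bounds for the last iterate started from the uniform density, for the mixing density and for the mixture. With suitable weights, a single pass attains the minimax deconvolution rate at every smoothness $s>d/2$. In contrast, no nonincreasing weight sequence satisfying the classical Robbins–Monro conditions attains that rate, at any such smoothness.

## 1 Introduction

Learning the distribution of a latent variable from noisy observations is a basic task in empirical Bayes, in imaging, and in generative modelling from corrupted data. The problem is ill posed, so an estimator has to be regularized. When data are abundant, one would also like to process each observation only once.

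The standard likelihood method is the EM algorithm. Run to convergence, it produces spiky estimates (Pouchol and Verdier, 2019). It is therefore stopped early (Chae et al., 2017), or the likelihood is smoothed or restricted (Eggermont and LaRiccia, 1995; Kim and Sen, 2026). These procedures visit the whole sample at every iteration.

*Predictive recursion* (Newton et al., 1998; Newton, 2002) uses one fresh observation per iteration. It is the nonparametric form of online EM (Cappé and Moulines, 2009), and a prototype for quasi-Bayesian and martingale posterior methods (Fortini and Petrone, 2020; Fong et al., 2023). Its theory rests on the Robbins–Monro conditions on the weights. Under them it is consistent (Tokdar et al., 2009), and a slow rate is known for the mixture density (Martin and Tokdar, 2009). To our knowledge, sharp rates have not been obtained for any nonparametric class, and it was not known whether the method can be minimax optimal. See Martin (2021) for a survey.

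In this paper we determine the rates for ordinary smooth kernels. The error in the mixing density depends on the weights through two numbers. Their sum acts as a stopping time, and the sum of their squares sets the effective sample size. Section 2 describes the model and the earlier results. Section 3 states the matching bounds, and Section 3.3 compares the resulting regimes. The proofs are in the appendices.

## 2 Mixtures and Recursive Estimation

This section introduces the model and its minimax benchmark, and then reviews what is known about the algorithm.

### 2.1 The Learning Problem

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. The Sobolev space $H^\tau$ has norm $\|v\|_\tau^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|)^{2\tau}|\hat v(\xi)|^2$, so $\|\cdot\|_0$ is the $L^2$ norm. We observe independent points $X_1,\dots,X_n$ with density
$$f_*=Kg_*,\qquad (Kg)(x)=\int k(x-z)g(z)\,dz .$$
The noise density $k$ is known and the *mixing density* $g_*$ is not.

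**Assumption 1.** The density $k$ is bounded away from zero, and there are $a>d$ and $c_k\ge1$ such that
$$c_k^{-1}(1+|\xi|)^{-a}\le|\hat k(\xi)|\le c_k(1+|\xi|)^{-a}\qquad\text{for all }\xi\in\mathbb Z^d .$$

Examples are the periodized Laplace density ($d=1$, $a=2$), the periodized gamma density of shape $a>1$ ($d=1$), and periodized Matérn densities in any dimension. For fixed $s>d/2$ and $R>0$, the truth belongs to
$$\mathcal G=\{g\text{ a probability density}:\ \|\log g\|_s\le R\}.$$
The benchmark for this problem is classical (Fan, 1991; Koo and Chung, 1998).

**Theorem 1.** *There is $c>0$ such that, for all large $n$ and every estimator $\hat g$,*
$$\sup_{g_*\in\mathcal G}\mathbb P\Big(\|\hat g-g_*\|_0^2\ge c\,n^{-\frac{2s}{2s+2a+d}}\Big)\ge c .$$

### 2.2 From Batch EM to Predictive Recursion

A batch EM step replaces the current density by the average of the $n$ posterior densities that it induces. Predictive recursion uses one posterior at a time. Given weights $w_i\in(0,1)$, it sets $g_0=1$ and
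$$g_i(z)=(1-w_i)\,g_{i-1}(z)+w_i\,\frac{k(X_i-z)\,g_{i-1}(z)}{f_{i-1}(X_i)},\qquad f_i=Kg_i. \tag{1}$$
The output is $g_n$, with no penalty, projection or averaging. Write
$$T_i=\sum_{l\le i}w_l,\qquad S_i=\sum_{l\le i}w_l^2 .$$
The Robbins–Monro conditions are $T_\infty=\infty$ and $S_\infty<\infty$. The usual choice is $w_i=(i+1)^{-\gamma}$ with $1/2<\gamma\le1$.

Martin and Tokdar (2009) showed, under regularity conditions on the kernel, that $\mathrm{KL}(f_*\|f_n)=o(1/T_n)$ if in addition $\sum_iT_iw_i^2<\infty$. For the usual weights this requires $\gamma>2/3$, and gives at best a rate close to $n^{-1/3}$. Their result needs no smoothness and extends to misspecified models. It provides neither a lower bound nor a rate for $g_n$. Faster rates are known when the latent space is finite (Martin, 2012). Favaro and Fortini (2024) study consistency and credible bands for (1) in deconvolution.

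## 3 Weight Schedules and Main Results

We first specify a class of weights that extends beyond the Robbins–Monro conditions. We then characterize the error throughout that class.

### 3.1 The Weights

The weights may depend on $n$. Fix $B\ge2$ and $0<\kappa<1-d/a$.

**Assumption 2.** The weights satisfy $1-1/B\ge w_1\ge\dots\ge w_n>0$ and, for some $\beta\in[0,1]$,
$$S_i\le B+\beta\,T_i^{\kappa}\qquad\text{for all }i\le n .$$

Our theorems require $\beta$ to be small. Every nonincreasing Robbins–Monro sequence satisfies the assumption with $\beta=0$ and a suitable $B$. Let $m$ be the first index with $T_m\ge T_n/2$, and define
$$b=1-\frac d{2a},\qquad r_n=T_n^{-s/a}+S_n\,T_n^{-b}.$$

### 3.2 Error Analysis

**Theorem 2 (Upper bounds).** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There are $\beta_0,t_*,C>0$, depending only on $k,s,R,B,\kappa,\delta$, with the following property. If $\beta\le\beta_0$ and $T_n\ge t_*$, then for every $g_*\in\mathcal G$, with probability at least $1-\delta$,*
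$$\|g_n-g_*\|_0^2\le C\,r_n,\qquad \mathrm{KL}(f_*\|f_n)\le C\Big(\frac{r_n}{T_n}+w_m\Big).$$

The radius $R$ is arbitrary, so the starting point need not be close to the truth. The next result shows that both bounds are attained.

**Theorem 3 (Lower bounds).** *Let Assumptions 1 and 2 hold. There are $\beta_0,t_*,c>0$, depending only on $k,s,R,B,\kappa$, with the following property. If $\beta\le\beta_0$ and $T_n\ge t_*$, then for some $g_*\in\mathcal G$,*
$$\mathbb P\big(\|g_n-g_*\|_0^2\ge c\,r_n\big)\ge c,$$
*and, provided that $w_m\le Bw_n$,*
$$\mathbb P\Big(\mathrm{KL}(f_*\|f_n)\ge c\Big(\frac{r_n}{T_n}+w_m\Big)\Big)\ge c .$$
*If $S_nT_n^{-b}\ge T_n^{-s/a}/B$, these conclusions hold for every $g_*\in\mathcal G$.*

We call a rate *exact* when it is an upper and a lower bound in the sense of these two theorems. Balancing the two terms of $r_n$ gives the benchmark of Theorem 1.

**Corollary 1 (One pass is minimax).** *Let $\gamma_*=\frac{2s+d}{2s+2a+d}$ and $w_1=\dots=w_n=n^{-\gamma_*}$. For every $\delta\in(0,1)$ there is $C$ such that, for all large $n$,*
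$$\sup_{g_*\in\mathcal G}\mathbb P\Big(\|g_n-g_*\|_0^2>C\,n^{-\frac{2s}{2s+2a+d}}\Big)\le\delta .$$
*If $s<a-d/2$, the same holds for the horizon-free weights $w_i=c_0i^{-\gamma_*}$, with $c_0$ small enough depending on $\delta$.*

The classical weights cannot achieve this balance.

**Corollary 2 (Robbins–Monro weights are never minimax).** *Fix a nonincreasing sequence in $(0,1)$ with $T_\infty=\infty$ and $S_\infty<\infty$. The exact worst-case rate of $\|g_n-g_*\|_0^2$ is $T_n^{-\min\{s/a,\,b\}}$. Its ratio to the minimax rate tends to infinity, and does so at least polynomially unless $s=a-d/2$.*

**Corollary 3 (The usual weights).** *Let $w_i=(i+1)^{-\gamma}$ with $1/2<\gamma<1$, and let $s\ge a-d/2$. For every $g_*\in\mathcal G$, the exact rates are*
$$n^{-(1-\gamma)b}\ \text{ for }\|g_n-g_*\|_0^2,\qquad n^{-\min\{\gamma,\,(1-\gamma)(1+b)\}}\ \text{ for }\mathrm{KL}(f_*\|f_n).$$
*The second is fastest at $\gamma=\frac{4a-d}{6a-d}\in(\frac35,\frac23)$, where it equals $n^{-\gamma}$.*

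On this class, the earlier bound of nearly $n^{-1/3}$ is thus replaced by an exact rate faster than $n^{-3/5}$.

### 3.3 Discussion

Set $\lambda=1/T_n$ and $n_{\rm eff}=T_n^2/S_n\le n$. Then
$$r_n=\lambda^{s/a}+\frac{\lambda^{-1-d/(2a)}}{n_{\rm eff}} .$$
This is the bias–variance trade-off of spectral regularization at level $\lambda$ with $n_{\rm eff}$ observations. Constant weights give $n_{\rm eff}=n$. Robbins–Monro weights give $n_{\rm eff}\asymp T_n^2=o(n)$, as if only a vanishing fraction of the data were used.

The loss comes from the first observations. Each multiplies the estimate by a factor as rough as $k$, and later steps remove this roughness only at frequencies below $T_n^{1/(2a)}$. Hence smoothness beyond $a-d/2$ brings no gain. The regimes are as follows.

| Weights | Exact worst-case rate of $\lVert g_n-g_*\rVert_0^2$ |
|---|---|
| $1/(i+1)$ | $(\log n)^{-\min\{s/a,b\}}$ |
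| $(i+1)^{-\gamma}$, with $1/2<\gamma<1$ | $n^{-(1-\gamma)\min\{s/a,b\}}$ |
| $c_0i^{-\gamma_*}$, when $s<a-d/2$ | $n^{-2s/(2s+2a+d)}$ |
| $n^{-\gamma_*}$ | $n^{-2s/(2s+2a+d)}$ |

For example, take Laplace noise on the circle and $s=10$. The choice $\gamma=2/3$ gives $n^{-1/4}$, and no nonincreasing Robbins–Monro sequence reaches $n^{-3/8}$. Constant weights give $n^{-4/5}$.

Differences between constant and decaying steps are known for online least squares in Hilbert spaces (Ying and Pontil, 2008; Dieuleveut and Bach, 2016; Guo and Shi, 2019). Those recursions are linear. The main work here is to show that the nonlinear recursion (1) reaches, and stays in, a region where its linearization dominates.

We use four existing devices:

- the Kullback–Leibler inequality behind the consistency proof of Tokdar et al. (2009);
- subtraction of a linear stochastic evolution, as in Da Prato and Debussche (2003);
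- a dual energy estimate of the kind used for Bregman iterations (Burger et al., 2007);
- domination of an iterative filter by the Tikhonov resolvent at $\lambda=1/T$ (Engl et al., 1996; Angles et al., 2015).

**Remark 1 (Scope).** The bounds hold in probability, and the optimal weights depend on $s$. We do not treat supersmooth kernels such as the Gaussian, mixing densities with zeros, or misspecified models.

## A Proofs

The standard facts (F1)–(F4) and Propositions 1–4 are in Appendix B.

**Notation.** Constants in $\lesssim$ and $\asymp$ depend only on $k,s,R,B,\kappa$ and, in the proof of Theorem 2, on $\delta$. Let $P_L$ project onto the frequencies $|\xi|\le L$, and let $P_L^\perp=I-P_L$. Since $b-\kappa>d/(2a)$, we can fix exponents with
$$\frac d2<\sigma<\sigma_1<\sigma_2<\min\Big\{s,a-\frac d2\Big\},\qquad 0<8\varepsilon\le\min\Big\{b-\kappa-\frac{\sigma_1}a,\ \frac{\sigma_1-\sigma}a,\ \frac{s-\sigma_1}a\Big\}.$$

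Put $u_{l,i}=1+T_i-T_l$ and $u_i=u_{0,i}$. Shifting an index by one changes these quantities by at most a factor of 2. Sums of their powers weighted by $w_l$ are therefore comparable to integrals. In particular, for fixed $0\le x<1$,
$$\sum_{j<l\le i}w_l\,u_{l,i}^{-1}\,u_{j,l-1}^{-x}\lesssim u_{j,i}^{-x}\log(1+u_{j,i}). \tag{2}$$

Let $K^*$ be the $L^2$ adjoint of $K$. Let $(v,v')=\int vv'g_*$, with norm $|\cdot|_0$, and define
$$Av=K^*\Big(\frac{K(g_*v)}{f_*}\Big),\qquad |v|_\tau=|A^{-\tau/(2a)}v|_0,\qquad \Pi_{l,i}=\prod_{l<j\le i}(I-w_jA).$$
By Proposition 1, $0\le A\le I$ and $|v|_\tau\asymp\|v\|_\tau$ for $0\le\tau\le s+2a$. We use this equivalence without comment.

**Rewriting the Recursion.** Let
$$\theta_i=\log(g_i/g_*),\qquad h_i=e^{\theta_i}-1,\qquad q_i=f_i/f_*-1=K(g_*h_i)/f_* .$$
Every mixture lies between $\min k$ and $\max k$, so $1+q_i\asymp1$ always. By (1), $\theta_i=\theta_{i-1}+w_i\psi_i$, where
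$$\psi_i=\frac{\log(1+w_i\chi_i)}{w_i},\qquad \chi_i=\frac{k(X_i-\cdot)}{f_{i-1}(X_i)}-1 .$$
The conditional mean of $\chi_{i+1}$ given $X_1,\dots,X_i$ is
$$F_i=-K^*\frac{q_i}{1+q_i}=-Ah_i+K^*\frac{q_i^2}{1+q_i}=-A(\theta_i+Q_i). \tag{3}$$
Here $Q_i=Q(\theta_i)$, with
$$Q(\theta)=e^\theta-1-\theta-A^{-1}K^*\frac{q^2}{1+q},\qquad q=\frac{K(g_*(e^\theta-1))}{f_*}.$$

Write $\psi_i=F_{i-1}+w_iG_i+M_i$, where $G_i$ is predictable and $M_i$ is a martingale difference. Solving the recursion gives
$$\theta_i=Z_i+\Gamma_i-J_i, \tag{4}$$
where
$$Z_i=\Pi_{0,i}\theta_0+\sum_{l\le i}w_l\Pi_{l,i}M_l,\qquad \Gamma_i=\sum_{l\le i}w_l^2\Pi_{l,i}G_l,\qquad J_i=\sum_{l\le i}w_lA\Pi_{l,i}Q_{l-1}.$$
Since $K^*$ is injective, (3) also gives $K(g_*(\theta_i+Q_i))/f_*=q_i/(1+q_i)$. Hence
$$D_i^2:=|\theta_i+Q_i|_{-a}^2=\int f_*\frac{q_i^2}{(1+q_i)^2}\asymp\|q_i\|_0^2\asymp\mathrm{KL}(f_*\|f_i). \tag{5}$$

Finally, set $V_\tau(i)=\sum_{l\le i}w_l^2u_{l,i}^{\tau/a-b}$. Proposition 3 shows that
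$$V_\tau(i)\asymp S_iu_i^{\tau/a-b}\quad(0\le\tau\le\sigma_2),\qquad V_{d/2}(i)\le V_{\sigma_1}(i)\lesssim u_i^{-8\varepsilon}, \tag{6}$$
and that, for $-a\le\tau\le\sigma_2$,
$$\mathbb E|Z_i|_\tau^2\lesssim u_i^{-(s-\tau)/a}+V_\tau(i),\qquad |\Gamma_i|_\tau^2\lesssim u_i^{-8\varepsilon}V_\tau(i). \tag{7}$$

### Proof of Theorem 2

**A Uniform Bound on the Linear Part.** For an integer $p\ge1$, consider the indices with $p\le u_i<p+1$, and let $i'$ be the last of them. For each such $i$,
$$\sum_{l\le i}w_l\Pi_{l,i}M_l=\Pi_{i,i'}^{-1}\sum_{l\le i}w_l\Pi_{l,i'}M_l .$$
The inverse has norm at most $e^B$, because $(1-w_j)^{-1}\le e^{Bw_j}$. The last sum is a martingale in $i$. By Proposition 3 and (6), the squares of the deterministic bounds on its increments in $|\cdot|_{\sigma_1}$ add up to $O(p^{-8\varepsilon})$.

By (F4), its maximum exceeds $xp^{-2\varepsilon}$ with probability at most $2\exp(-cx^2p^{4\varepsilon})$. Take $x$ large and sum over $p$. Adding $\Pi_{0,i}\theta_0$ and $\Gamma_i$, we obtain, with probability at least $1-\delta/4$,
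$$|Z_i+\Gamma_i|_{\sigma_1}\lesssim u_i^{-2\varepsilon}\qquad\text{for all }i\le n. \tag{8}$$

**Reaching a Neighbourhood of the Truth.** Let $t$ be a large number, to be fixed in the next step. Until then, constants do not depend on $t$. Set $\beta_0=t^{-\kappa}$ and $N=t^{1/(2a)}$, and require $t_*>t$. Let $i_*$ be the last index with $T_{i_*}\le t$. Then $S_{i_*}\le B+1$.

We have $(\theta_i,1)=-\mathrm{KL}(g_*\|g_i)\le0$ and
$$(F_i,1)=\int\frac{(f_*-f_i)^2}{f_i}\gtrsim\|q_i\|_0^2 .$$
Also $|(G_i,1)|\lesssim1$ by Proposition 2. Put $\mu_l=w_l\|q_{l-1}\|_0^2$. Summing the expected increments of $(\theta_i,1)$ gives $\mathbb E\sum_{l\le i_*}\mu_l\lesssim1$.

By (6) and (7), $\mathbb E|Z_i+\Gamma_i|_\tau^2\lesssim u_i^{-(\sigma_2-\tau)/a}$ for $i\le i_*$ and $\tau\in\{0,\sigma_1\}$. Markov's inequality then gives, with probability at least $1-\delta/4$,
$$\sum_{l\le i_*}\mu_l\lesssim1,\qquad \sum_{i<i_*}w_{i+1}|Z_i+\Gamma_i|_\tau^2\lesssim tN^{2(\tau-\sigma_2)}\quad(\tau=0,\sigma_1). \tag{9}$$
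We now argue pathwise on the event where (8) and (9) hold.

Define
$$W_i=\sum_{l\le i}w_l\Pi_{l,i}K^*\frac{q_{l-1}^2}{1+q_{l-1}},\qquad U_i=Z_i+\Gamma_i+W_i,\qquad Y_i=\theta_i-U_i .$$
Note that $\|K^*v\|_{\sigma_2}\le\|k\|_{\sigma_2}\|v\|_{L^1}$. Proposition 1, Jensen's inequality and (9) therefore give, for fixed $p\ge1$,
$$|W_i|_\tau^p\lesssim\sum_{l\le i}\mu_l\,u_{l,i}^{-p(\sigma_2-\tau)/(2a)}\qquad(i\le i_*,\ \tau=0,\sigma_1).$$
Taking $p=2$ shows that $|U_i|_{\sigma_1}\lesssim1$ and
$$\sum_{i<i_*}w_{i+1}|U_i|_\tau^2\lesssim tN^{2(\tau-\sigma_2)}\qquad(\tau=0,\sigma_1). \tag{10}$$
Taking $p$ large and using (8) shows that $\sum_{i<i_*}w_{i+1}\|U_i\|_\infty^p\lesssim1$. Call $i<i_*$ *good* if $\|U_i\|_\infty\le1/4$. The sum of $w_{i+1}$ over the remaining indices is then $O(1)$.

By (3), $Y_0=0$ and $Y_{i+1}=Y_i-w_{i+1}A(h_i-U_i)$. Thus
$$|Y_{i+1}|_a^2=|Y_i|_a^2-2w_{i+1}(Y_i,h_i-U_i)+w_{i+1}^2|h_i-U_i|_{-a}^2. \tag{11}$$
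Since $|h_i|_{-a}^2=\int f_*q_i^2\lesssim1$, we have $|h_i-U_i|_{-a}\lesssim1$. In particular, $|(Y_i,h_i-U_i)|\lesssim|Y_i|_a$.

For good indices there is a better bound. Let $\omega(y)=\min\{y^2,|y|\}$. For $|x|\le1/4$ and every real $y$,
$$y(e^{y+x}-1-x)=e^xy(e^y-1)+y(e^x-1-x)\ge\tfrac13\omega(y)-x^2 .$$
This follows from $y(e^y-1)\ge(1-e^{-1})\omega(y)$ and $|e^x-1-x|\le x^2$, by treating $|y|\le1$ and $|y|>1$ separately.

Let $\bar Y=\max_{i\le i_*}|Y_i|_a$. Summing (11) and using (10) gives
$$\bar Y^2+\sum_{i\text{ good}}w_{i+1}\int\omega(Y_i)\lesssim tN^{-2\sigma_2}+\bar Y+1 .$$
Since $tN^{-2\sigma_2}=N^{2(a-\sigma_2)}\ge1$, the left side is $O(tN^{-2\sigma_2})$.

For large $t$, the good indices with $T_i\ge t/2$ have total weight at least $t/4$. By averaging and (10), one of them, say $\iota$, satisfies
$$\int\omega(Y_\iota)\lesssim N^{-2\sigma_2},\qquad |U_\iota|_{\sigma_1}\lesssim N^{\sigma_1-\sigma_2},\qquad |Y_\iota|_a\lesssim N^{a-\sigma_2}.$$
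Split $Y_\iota$ according to whether its absolute value exceeds 1. Using $\|P_Nv\|_0\lesssim N^{d/2}\|v\|_{L^1}$ on the large part, we get
$$\|P_NY_\iota\|_0\lesssim N^{-\sigma_2}+N^{d/2-2\sigma_2}\lesssim N^{-\sigma_2}.$$
Also $\|P_N^\perp Y_\iota\|_{\sigma_1}\lesssim N^{\sigma_1-a}|Y_\iota|_a$. Together these give
$$\|\theta_\iota\|_{\sigma_1}\lesssim N^{\sigma_1-\sigma_2}. \tag{12}$$

**Remaining in the Neighbourhood.** For $i\ge\iota$, (4) gives
$$\theta_i=(Z_i+\Gamma_i)+\Pi_{\iota,i}(\theta_\iota-Z_\iota-\Gamma_\iota)-\sum_{\iota<l\le i}w_lA\Pi_{l,i}Q_{l-1}.$$
We have $u_i\ge\max\{t/2,u_{\iota,i}\}$. By (8), (12) and Proposition 1, the first two terms have total $H^\sigma$ norm at most $\eta u_{\iota,i}^{-\varepsilon}$, where $\eta=\eta(t)\to0$ as $t\to\infty$.

Suppose that $\|\theta_l\|_\sigma\le2\eta u_{\iota,l}^{-\varepsilon}\le1$ for $\iota\le l<i$. By Proposition 4 and (2), the last term has norm at most
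$$C\eta^2\sum_{\iota<l\le i}w_lu_{l,i}^{-1}u_{\iota,l-1}^{-2\varepsilon}\le C'\eta^2u_{\iota,i}^{-\varepsilon}.$$
Fix $t$ so large that $C'\eta\le1$ and $2\eta\le1$. The induction then closes.

For $i\le\iota$, Proposition 2 gives $\|\theta_i\|_\sigma\le R+Ct$. Hence, for a constant $C_0$, the event
$$\Omega=\{\|\theta_i\|_\sigma\le C_0u_i^{-\varepsilon}\text{ for all }i\le n\}$$
has probability at least $1-\delta/2$. Write $\langle\zeta\rangle=(\mathbb E[\zeta^2\mathbf 1_\Omega])^{1/2}$, which satisfies the triangle inequality.

**Error in the Mixing Density.** Let $\nu_i^2=u_i^{-s/a}+S_iu_i^{-b}$. We claim that
$$\langle|\theta_i|_0\rangle\lesssim\nu_i,\qquad \langle|J_i|_0\rangle\lesssim u_i^{-\varepsilon/2}\nu_i. \tag{13}$$
We use the following form of Gronwall's lemma, for nonnegative $y_i$ and $c_{il}$:
$$y_i\le C+\sum_{l\le i}c_{il}y_{l-1},\quad c_{il}\lesssim w_l,\quad\sum_{l\le i}c_{il}\lesssim u_i^{-\varepsilon/2}\quad\Longrightarrow\quad\max_iy_i\lesssim1. \tag{14}$$
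Indeed, the usual discrete Gronwall lemma applies while $u_i$ is below a large constant. Afterwards the coefficients sum to at most $1/2$, and induction applies.

By (6) and (7), $\langle|Z_i+\Gamma_i|_0\rangle\lesssim\nu_i$. By Propositions 1 and 4, the $l$-th term of $J_i$ satisfies
$$\langle|w_lA\Pi_{l,i}Q_{l-1}|_0\rangle\lesssim w_lu_{l,i}^{-1}u_{l-1}^{-\varepsilon}\langle|\theta_{l-1}|_0\rangle. \tag{15}$$

*Case $s\le a$.* Here $\nu_{l-1}\le(u_i/u_{l-1})^{1/2}\nu_i$. So $y_i=\langle|\theta_i|_0\rangle/\nu_i$ satisfies the recursion in (14) with
$$c_{il}=Cw_lu_{l,i}^{-1}u_{l-1}^{-\varepsilon-1/2}u_i^{1/2}.$$
The two conditions on $c_{il}$ follow from $u_i\lesssim u_{l,i}u_{l-1}$ and from (2). This proves the first bound in (13). Summing (15) gives the second.

*Case $s>a$.* Fix $i$, and use the Tikhonov-type norm $|v|_\star=|(I+u_iA)^{-s/(2a)}v|_0$. It satisfies $|v|_\star\le u_i^{-\tau/(2a)}|v|_\tau$ for $0\le\tau\le s$.

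Splitting $M_l$ at frequency $u_i^{1/(2a)}$ and using Proposition 2 gives $|M_l|_\star\lesssim u_i^{-b/2}$. Hence $\langle|Z_j|_\star\rangle\lesssim\nu_i$ for $j\le i$. Taking $\tau=a-d/2$ and using Propositions 1 and 2, we also get
$$|\Gamma_j|_\star\lesssim u_i^{-b/2}\sum_{l\le j}w_l^2u_{l,j}^{-(a-d)/(2a)}\le u_i^{-b/2}\big(S_jV_{d/2}(j)\big)^{1/2}\lesssim\nu_i .$$
By the last part of Proposition 4, (14) applies to $y_j=\langle|\theta_j|_\star\rangle/\nu_i$, $j\le i$, with $c_{jl}=Cw_lu_{l,j}^{-1}u_{l-1}^{-\varepsilon}$. Thus $\langle|\theta_j|_\star\rangle\lesssim\nu_i$ for all $j\le i$.

If $T_l\le T_i/2$, Proposition 1 gives $|A\Pi_{l,i}v|_0\lesssim u_i^{-1}|v|_\star$. These indices contribute at most
$$Cu_i^{-1}\sum_{l\le i}w_lu_{l-1}^{-\varepsilon}\nu_i\lesssim u_i^{-\varepsilon}\nu_i$$
to $\langle|J_i|_0\rangle$. For the remaining indices, $\nu_{l-1}\lesssim\nu_i$. We bound their terms by (15), and apply (14) to $y_i=\langle|\theta_i|_0\rangle/\nu_i$ with $c_{il}=Cw_lu_{l,i}^{-1}u_{l-1}^{-\varepsilon}$. This proves (13).

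On $\Omega$ we have $\|g_n-g_*\|_0\asymp|\theta_n|_0$. Since $\nu_n^2\asymp r_n$, Markov's inequality gives the first bound of the theorem, outside a further event of probability $\delta/4$.

**Error in the Mixture.** Write $T=T_n$. For $m\le i\le n$, define the nonincreasing sequence
$$p_i=\nu_nu_{m,i}^{-1/2}+w_m^{1/2},\qquad\text{and let}\qquad y=\max\Big\{1,\max_{m\le i\le n}\frac{\langle D_i\rangle}{p_i}\Big\}<\infty .$$
In this range $\nu_i\lesssim\nu_n$, and $\|\theta_i\|_\sigma\lesssim T^{-\varepsilon}$ on $\Omega$. Splitting the sum at $m$ gives
$$V_{-a}(i)\lesssim u_{m,i}^{-1}V_0(m)+w_m\lesssim p_i^2 .$$
By (7), $\langle|Z_i|_{-a}\rangle\lesssim p_i$.

The identity $\sum_{m<l\le i}w_lA\Pi_{l,i}=I-\Pi_{m,i}$ turns (4) into
$$\theta_i+Q_i-Z_i=\Gamma_i+\Pi_{m,i}(Q_i-J_m)+\sum_{m<l\le i}w_lA\Pi_{l,i}(Q_i-Q_{l-1}). \tag{16}$$
By (7), (13) and Propositions 1 and 4, the first two terms are $O(T^{-\varepsilon/2}p_i)$ in $\langle|\cdot|_{-a}\rangle$.

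For the third term we need the increments of $\theta$. Let $m\le j<i$. On $\Omega$,
$$|\theta_i-\theta_j|_0^2\lesssim\int(\theta_i-\theta_j)(g_i-g_j),\qquad \theta_i-\theta_j=\sum_{j<l\le i}w_l(F_{l-1}+w_lG_l+M_l).$$
By (3), (5) and Proposition 2, $\|F_{l-1}+w_lG_l\|_a\lesssim D_{l-1}+w_l$ on $\Omega$. Moreover, $\|g_i-g_j\|_{-a}\lesssim D_i+D_j$ and $\|g_i-g_j\|_0\lesssim|\theta_i-\theta_j|_0$. Duality and Young's inequality give
$$|\theta_i-\theta_j|_0^2\lesssim(D_i+D_j)\sum_{j<l\le i}w_l(D_{l-1}+w_l)+\Big|\sum_{j<l\le i}w_lM_l\Big|_0^2 .$$
The last term has expectation $O(w_mu_{j,i})$. Hence $\langle|\theta_i-\theta_j|_0\rangle\lesssim y\,p_j\,u_{j,i}^{1/2}$.

Proposition 1 gives $|A\Pi_{l,i}v|_{-a}\lesssim u_{l,i}^{-3/2}|v|_0$. By the Lipschitz bound of Proposition 4 and by (2), the third term of (16) is therefore at most
$$CT^{-\varepsilon}y\sum_{m<l\le i}w_lu_{l,i}^{-1}p_{l-1}\lesssim T^{-\varepsilon/2}y\,p_i .$$
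It follows that $y\lesssim1+T^{-\varepsilon/2}y$, so $y\lesssim1$ once $t_*$ is large. We have shown that
$$\langle D_n\rangle\lesssim p_n,\qquad\langle|\theta_n+Q_n-Z_n|_{-a}\rangle\lesssim T^{-\varepsilon/2}p_n,\qquad p_n^2\asymp\frac{r_n}T+w_m. \tag{17}$$
By (5) and Markov's inequality, the second bound holds outside a further event of probability $\delta/4$. ∎

### Proof of Theorem 3

**The Linear Part.** Let $\tau\in\{0,-a\}$. Orthogonality of martingale differences and Proposition 3 give
$$\mathbb E|Z_n|_\tau^2\asymp|\Pi_{0,n}\theta_0|_\tau^2+V_\tau(n).$$
By (F4), $\mathbb E|Z_n|_\tau^4\lesssim(\mathbb E|Z_n|_\tau^2)^2$. The Paley–Zygmund inequality yields a constant $\alpha>0$ such that
$$\mathbb P\big(|Z_n|_\tau^2\ge\tfrac12\mathbb E|Z_n|_\tau^2\big)\ge3\alpha. \tag{18}$$

From the definition, $V_0(n)\gtrsim S_nT_n^{-b}$ and $V_{-a}(n)\gtrsim S_nT_n^{-1-b}+w_n$. If $S_nT_n^{-b}\ge T_n^{-s/a}/B$, then every $g_*\in\mathcal G$ satisfies
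$$\mathbb E|Z_n|_0^2\gtrsim r_n,\qquad\mathbb E|Z_n|_{-a}^2\gtrsim r_n/T_n+w_n. \tag{19}$$

**A Density with Large Bias.** In general, (19) holds for the following choice. Let $L=\lceil\Lambda u_n^{1/(2a)}\rceil$ and
$$g_*=1+\varphi,\qquad\varphi(z)=c_1L^{-s}\cos(2\pi Lz_1).$$
For small $c_1$, (F3) gives $g_*\in\mathcal G$.

Put $v=\varphi/g_*$. Then $\|\theta_0+v\|_\infty\lesssim L^{-2s}$, and
$$|v|_{-a}^2=\int\frac{(K\varphi)^2}{f_*}\lesssim L^{-2a}|v|_0^2 .$$
Since $\Pi_{0,n}^2\ge I-2T_nA$, a large constant $\Lambda$ ensures that $|\Pi_{0,n}v|_0\ge|v|_0/2$. For large $t_*$, it follows that $|\Pi_{0,n}\theta_0|_0\gtrsim L^{-s}$. Since $|\Pi_{0,n}\theta_0|_s\lesssim1$, inequality (20) below gives $|\Pi_{0,n}\theta_0|_{-a}\gtrsim L^{-s-a}$. This proves (19).

**The Remainders.** Run the proof of Theorem 2 with $\delta=\alpha$, so that $\mathbb P(\Omega^c)\le\alpha$. By (4), (7) and (13),
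$$\langle|\theta_n-Z_n|_0\rangle^2\lesssim T_n^{-\varepsilon}r_n .$$
For large $t_*$, the probability that $\Omega$ holds and $|\theta_n-Z_n|_0^2>\frac18\mathbb E|Z_n|_0^2$ is thus at most $\alpha$. Together with (18) and (19), this gives $\|g_n-g_*\|_0^2\gtrsim r_n$ with probability at least $\alpha$.

When $w_m\le Bw_n$, the same argument with (17) and (5) gives the second claim. ∎

### Proof of Corollaries 1–3

**Corollary 1.** For $w_i=w=n^{-\gamma_*}$, we have $T_n=n^{2a/(2s+2a+d)}$ and $w=T_n^{-(2s+d)/(2a)}$. Both terms of $r_n$ equal $n^{-2s/(2s+2a+d)}$.

Since $s>d/2$, we can choose $\kappa\in(0,1-d/a)$ with $\kappa>1-(2s+d)/(2a)$. Then $S_i=wT_i\le\beta T_i^\kappa$ with $\beta=wT_n^{1-\kappa}\to0$, so Theorem 2 applies.

If $s<a-d/2$, then $\gamma_*<1/2$. The weights $c_0i^{-\gamma_*}$ have $T_i\asymp c_0i^{1-\gamma_*}$ and $S_i\asymp c_0^2i^{1-2\gamma_*}$. Thus $S_i\lesssim c_0^{2-\kappa}T_i^\kappa$ with $\kappa=1-(2s+d)/(2a)\in(0,1-d/a)$. Theorem 2 applies for small $c_0$, and $r_n$ has the same order as before.

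**Corollary 2.** Here $S_n\asymp1$, which gives the stated rate. For every fixed $j$, Cauchy–Schwarz gives $T_n\le T_j+\sqrt{n(S_\infty-S_j)}$. Hence $T_n=o(\sqrt n)$. It remains to note that
$$\frac{\min\{s,a-d/2\}}{2a}\le\frac{2s}{2s+2a+d},$$
with equality only at $s=a-d/2$.

**Corollary 3.** We have $T_n\asymp n^{1-\gamma}$, $S_n\asymp1$, $w_m\asymp w_n\asymp n^{-\gamma}$ and $s/a\ge b$. All conditions of Theorems 2 and 3 hold for large $B$. The best exponent solves $\gamma=(1-\gamma)(1+b)$. ∎

### Proof of Theorem 1

Take $L\asymp n^{1/(2s+2a+d)}$, and consider
$$g_\zeta(z)=1+c_1L^{-s-d/2}\sum_{L\le|\xi|\le2L,\ \xi_1>0}\zeta_\xi\cos(2\pi\xi\cdot z),\qquad\zeta_\xi\in\{0,1\}.$$
For small $c_1$, these densities lie in $\mathcal G$ by (F2) and (F3). They satisfy
$$n\,\mathrm{KL}(Kg_\zeta\|1)\le n\|K(g_\zeta-1)\|_0^2\lesssim c_1^2L^d .$$
The Varshamov–Gilbert bound provides $e^{cL^d}$ of them at mutual squared distance at least of order $c_1^2L^{-2s}$. Fano's inequality (Tsybakov, 2009, Chapter 2) gives the claim for small $c_1$. ∎

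## B Auxiliary Results

We use the following standard facts. For the first three, see Bahouri et al. (2011, Chapter 2); their proofs carry over to the torus. The last is Theorem 3.5 of Pinelis (1994).

- **(F1)** For $\tau\ge0$, $\|vv'\|_\tau\lesssim\|v\|_\infty\|v'\|_\tau+\|v\|_\tau\|v'\|_\infty$.
- **(F2)** For $\rho>d/2$ and $0\le\tau\le\rho$, $\|v\|_\infty\lesssim\|v\|_\rho$ and $\|vv'\|_\tau\lesssim\|v\|_\rho\|v'\|_\tau$.
- **(F3)** If $\Phi$ is smooth, $\Phi(0)=0$ and $\tau\ge0$, then $\|\Phi(v)\|_\tau\le C\|v\|_\tau$. The constant depends on a bound for $\|v\|_\infty$, and is linear in a bound for finitely many derivatives of $\Phi$. A function that is smooth only near the relevant interval is first extended by a cutoff.
- **(F4)** If Hilbert-valued martingale differences satisfy $\|\Delta_l\|\le c_l$ for constants $c_l$, then $\mathbb P(\max_i\|\sum_{l\le i}\Delta_l\|\ge x)\le2\exp(-x^2/(2\sum_lc_l^2))$.

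**Proposition 1 (Hilbert scale and filters).** *The operator $A$ is injective and self-adjoint for $(\cdot,\cdot)$, with $0\le A\le I$. For $0\le\tau\le s+2a$, $|v|_\tau\asymp\|v\|_\tau$. With $u=u_{l,i}$ and any fixed $p\ge0$,*
$$0\le\Pi_{l,i}\le C_p(I+uA)^{-p},\qquad 0\le I-\Pi_{l,i}\le(uA)^{1/2}.$$
*In particular, $|\Pi_{l,i}v|_\tau\lesssim u^{-(\rho-\tau)/(2a)}|v|_\rho$ for $\tau\le\rho$. Moreover, for $\rho>0$,*
$$|v|_0\le|v|_{-a}^{\rho/(\rho+a)}\,|v|_\rho^{a/(\rho+a)}. \tag{20}$$

*Proof.* The form $(Av,v')=\int K(g_*v)K(g_*v')/f_*$ is symmetric and positive definite. Cauchy–Schwarz gives $K(g_*v)^2\le f_*K(g_*v^2)$, so $A\le I$.

Both $K$ and $K^*$ are isomorphisms $H^\tau\to H^{\tau+a}$. By (F3), $g_*^{\pm1}$ are bounded in $H^s$, and $f_*^{\pm1}$ are bounded in $H^{s+a}$. By (F2), $A$ is therefore an isomorphism $H^\tau\to H^{\tau+2a}$ for $0\le\tau\le s$, uniformly over $\mathcal G$.

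This gives the norm equivalence at $\tau=2a$. It holds at $\tau=0$, and hence on $[0,2a]$ by interpolation. The identity $|v|_{\tau+2a}=|A^{-1}v|_\tau$ extends it inductively to $[0,s+2a]$.

For $x\in[0,1]$, the product $\prod_{l<j\le i}(1-w_jx)$ lies in $[0,1]$. It is at least $1-ux$, and at most $e^{1-ux}\le C_p(1+ux)^{-p}$. This proves the filter bounds. Inequality (20) is Hölder's inequality for the spectral measure of $A$. ∎

**Proposition 2 (Regularity of one step).** *The following bounds hold for every realization of the data.*

1. *$\|G_i\|_{2a-3d/2}\lesssim1$ and $\|G_i\|_a\lesssim1+\|g_{i-1}\|_0$.*
2. *For $v\in\{\psi_i,M_i\}$, $L\ge1$ and $0\le\tau\le\sigma_2$,*
$$\|v\|_{\sigma_2}\lesssim1,\qquad\|P_Lv\|_a\lesssim L^{d/2},\qquad\|P_L^\perp v\|_\tau\lesssim L^{\tau+d/2-a}. \tag{21}$$
3. *$\|P_L^\perp M_i\|_0\gtrsim L^{d/2-a}$ for all $L$ larger than a constant.*

*Proof.* Write $w=w_i$ and $f=f_{i-1}$. The functions
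$$\Phi_w(x)=\int_0^x\frac{dy}{1+wy},\qquad\Theta_w(x)=-\int_0^x\frac{y\,dy}{1+wy}$$
are smooth on compact subsets of $(-1,\infty)$, uniformly in $w\in[0,1]$. The range of $\chi_i$ lies in a fixed such subset. We have $\psi_i=\Phi_w(\chi_i)=\chi_i+w\Theta_w(\chi_i)$, so
$$G_i(z)=\int\Theta_w\Big(\frac{k(x-z)}{f(x)}-1\Big)f_*(x)\,dx .$$

**Part 1.** Substitute $x=z+y$. Minkowski's inequality, (F1) and (F3) give $\|G_i\|_a\lesssim1+\|f\|_a\lesssim1+\|g_{i-1}\|_0$.

For the other bound, cut off the function $(y,y')\mapsto\Theta_w(y/y'-1)$ outside a neighbourhood of $[\min k,\max k]^2$. Expand it in a Fourier series $\sum c_{pp'}E_p(y)E_{p'}(y')$ on a larger square, where the $E_p$ are complex exponentials. The coefficients decay faster than any power, uniformly in $w$. Then
$$G_i=\sum_{p,p'}c_{pp'}\;E_p(k(-\cdot))*\big(E_{p'}(f)f_*\big).$$
Let $\rho=a-3d/4$. Since $|\hat f|,|\hat f_*|\le|\hat k|$, the functions $k,f,f_*$ are bounded in $H^\rho$. By (F1) and (F3), the two convolution factors have $H^\rho$ norms that grow polynomially in $p,p'$. The bound follows from $\|v*v'\|_{2\rho}\le\|v\|_\rho\|v'\|_\rho$.

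**Part 2.** By dyadic summation, (21) holds for any $v$ with $\|v\|_0\lesssim1$ and $\|P_L^\perp v\|_0\lesssim L^{d/2-a}$ for all $L\ge1$. Such a $v$ also has $\|P_Lv\|_\infty\lesssim1$.

Let $\Phi$ be smooth with $\Phi(0)=0$, and let $L'\ge L$. Comparing $\Phi(v)$ with $\Phi(P_Lv)$ and applying (F3) in $H^a$ gives
$$\|P_{L'}^\perp\Phi(v)\|_0\lesssim\|P_L^\perp v\|_0+(L')^{-a}L^{d/2}. \tag{22}$$
Assumption 1 gives $\|P_L^\perp\chi_i\|_0\asymp L^{d/2-a}$. Applying (22) with $v=\chi_i$, $\Phi=\Phi_w$ and $L'=L$ proves (21) for $\psi_i$. Conditional centering preserves these bounds, which proves (21) for $M_i$.

**Part 3.** Apply (22) with $v=\psi_i$, $\Phi(y)=(e^{wy}-1)/w$ and $L'=\Lambda L$. Since $\Phi(\psi_i)=\chi_i$, we get
$$\Lambda^{d/2-a}L^{d/2-a}\lesssim\|P_L^\perp\psi_i\|_0+\Lambda^{-a}L^{d/2-a}.$$
For a large constant $\Lambda$, this yields $\|P_L^\perp\psi_i\|_0\gtrsim L^{d/2-a}$.

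By (3) and Part 1, $\psi_i-M_i=F_{i-1}+wG_i$ is bounded in $H^{\min\{a,\,2a-3d/2\}}$. This exponent exceeds $a-d/2$, because $a>d$. The tail of $\psi_i-M_i$ is therefore negligible for large $L$. ∎

**Proposition 3 (Propagated noise).** *For $-a\le\tau\le\sigma_2$, every realization satisfies*
$$|\Pi_{l,i}M_l|_\tau^2\lesssim u_{l,i}^{\tau/a-b}.$$
*The reverse inequality holds for $\tau\in\{0,-a\}$. Moreover, (6) and (7) hold.*

*Proof.* Write $\Pi=\Pi_{l,i}$, $M=M_l$ and $N=u_{l,i}^{1/(2a)}$. For the upper bound, apply Proposition 1 to $P_NM$ with $\rho=a$, and to $P_N^\perp M$ with $\rho=\max\{\tau,0\}$. By (21), both parts contribute $O(N^{\tau+d/2-a})$.

For the lower bound, the same splitting gives
$$|(I-\Pi)M|_a\le|P_NM|_a+N^a|P_N^\perp M|_0\lesssim N^{d/2}.$$
With $L=\Lambda N$ and $\Lambda$ a large constant, Proposition 2 then gives
$$\|\Pi M\|_0\ge\|P_L^\perp M\|_0-\|P_L^\perp(I-\Pi)M\|_0\ge L^{-a}(cL^{d/2}-CN^{d/2})\gtrsim N^{d/2-a}.$$
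This is the case $\tau=0$. The case $\tau=-a$ follows from (20) with $\rho=\sigma$ and the upper bound at $\tau=\sigma$.

For (6), let $x=b-\tau/a\in(0,1)$. Clearly $V_\tau(i)\ge S_iu_i^{-x}$, and the reverse bound is immediate if $T_i\le1$. Otherwise, the indices with $T_l<T_i/2$ contribute $O(S_iu_i^{-x})$. For the others, monotonicity gives $w_l\le S_l/T_l\le2S_i/T_i$, and $\sum_{l\le i}w_lu_{l,i}^{-x}\lesssim u_i^{1-x}$. This proves the first part of (6). The second follows from $S_i\lesssim u_i^\kappa$.

The bound on $Z_i$ in (7) follows from orthogonality and $|\theta_0|_s\lesssim1$. Finally, Propositions 1 and 2 and Cauchy–Schwarz give
$$|\Gamma_i|_\tau\lesssim\sum_{l\le i}w_l^2u_{l,i}^{-(2a-3d/2-\tau)/(2a)}\le\big(V_\tau(i)\,V_{d/2}(i)\big)^{1/2},$$
and (6) completes the proof. ∎

**Proposition 4 (The nonlinearity).** *Suppose that $\|\theta\|_\sigma,\|\theta'\|_\sigma\le C_0$. With constants that also depend on $C_0$,*
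$$|Q(\theta)|_\tau\lesssim\|\theta\|_\sigma|\theta|_\tau\quad(0\le\tau\le s),\qquad|Q(\theta)-Q(\theta')|_0\lesssim(\|\theta\|_\sigma+\|\theta'\|_\sigma)\,|\theta-\theta'|_0 .$$
*Uniformly in $u\ge1$, the norm $|v|_\star=|(I+uA)^{-s/(2a)}v|_0$ satisfies $|Q(\theta)|_\star\lesssim\|\theta\|_\sigma|\theta|_\star$.*

*Proof.* For the term $e^\theta-1-\theta$, the first two bounds follow from (F1), (F3) and the mean value theorem.

For the other term, note that $1+q$ lies between $e^{-\|\theta\|_\infty}$ and $e^{\|\theta\|_\infty}$. Also $\|q\|_\infty\lesssim\|\theta\|_\sigma$ and $\|q\|_{\tau+a}\lesssim\|\theta\|_\tau$. Thus (F1) and (F3) give
$$\Big\|A^{-1}K^*\frac{q^2}{1+q}\Big\|_\tau\lesssim\Big\|\frac{q^2}{1+q}\Big\|_{\tau+a}\lesssim\|\theta\|_\sigma\|\theta\|_\tau .$$
For the Lipschitz bound, use
$$\frac{q^2}{1+q}-\frac{q'^2}{1+q'}=(q-q')\Big(1-\frac1{(1+q)(1+q')}\Big).$$
In the algebra $H^a$, the first factor has norm $O(|\theta-\theta'|_0)$, and the second has norm $O(\|\theta\|_\sigma+\|\theta'\|_\sigma)$.

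For the last claim, let $N=u^{1/(2a)}$. Spectral calculus and Proposition 1 give
$$|v|_\star\asymp\inf_{v'}\big\{|v-v'|_0+N^{-s}|v'|_s\big\}\asymp\|P_N^\perp v\|_0+N^{-s}\|P_Nv\|_s .$$
Take $v=Q(\theta)$ and $v'=Q(P_N\theta)$. The first two bounds give
$$|Q(\theta)|_\star\lesssim\|\theta\|_\sigma\big(\|P_N^\perp\theta\|_0+N^{-s}\|P_N\theta\|_s\big)\asymp\|\theta\|_\sigma|\theta|_\star .$$
∎
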